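# The Price of Stable GNN Explanations Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation of a Graph Neural Network (GNN) prediction should be small, faithful, stable, and consistent with the fairness of the model. Existing methods do not have all of these properties, and it has been unclear whether any method can. We determine the trade-off between them up to one logarithmic factor. Suppose that every prediction of a model has a faithful explanation with at most $k$ edges or features. Call an explainer $s$-stable if perturbing each attribute with probability $p$ changes its output with probability at most $sp$. For $k^4\le s\le 2^k$, the explanation size that a faithful $s$-stable explainer needs in the worst case is $k^2/\log s$, up to a factor $O(\log k)$. Polynomial stability therefore squares the size, and saving a power of $k$ forces superpolynomial instability. The lower bound holds for a four-layer GNN, against randomized explainers with unlimited computation, even under very weak faithfulness. We also give a black-box explainer that attains size $k^2$ with polynomial stability, and we show that preserving fairness costs only a constant factor.

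## 1 INTRODUCTION

A GNN explanation method answers the question "why this prediction?" with a small set of edges or node features (Ying et al., 2019). A user can act on the answer only if the selected attributes account for the prediction, and if an irrelevant change to the graph does not produce a different answer.

Agarwal, Zitnik and Lakkaraju (2022) formalized the reliability of such methods as faithfulness, stability and fairness preservation. They bounded the violation of each property, treating stability separately for VanillaGrad, GraphMASK and GraphLIME. In their experiments, none of nine methods satisfied all the properties. Upper bounds for individual methods cannot tell us why. Better methods might exist, or the properties might conflict.

To isolate a conflict, we must set aside models that have no small faithful explanations at all. We therefore ask: *if every prediction has a small faithful explanation, can these explanations be chosen in a stable and fairness-preserving way?*

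**Present work.** We show that they cannot, and we determine how much larger they must become. Let $n$ be the number of attributes, and suppose every prediction has a faithful explanation of size at most $k$.

1. **Quadratic size is necessary.** There is a four-layer GNN on which every explainer of size at most $ck^2/\log n$ is unfaithful or unstable, where $c>0$ is an absolute constant. If it is even weakly faithful, then with probability at least $1/4$, rewiring one random edge keeps the prediction and changes $\Omega(k)$ edges of the explanation (Theorem 3).
2. **The whole trade-off is determined.** The optimal size for $s$-stability is $k^2/\log s$, up to a factor $O(\log k)$ (Theorems 2 and 4).
3. **Quadratic size is attainable from black-box access.** A simple explainer has size at most $k^2$ and is $O(k^4\log n)$-stable. It needs only that the model's own predictions are stable. No weight norms or Lipschitz constants enter the bounds (Theorem 1).
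4. **Fairness preservation adds no further conflict** (Theorem 5).

## 2 RELATED WORK

This work connects the reliability of explanations with the query complexity of certificates.

**Reliability of explanations.** The instability of GNN explainers is well documented (Agarwal et al., 2022; Kosan et al., 2024). Certified methods obtain robustness by smoothing the model or replacing it with a vote (Xue et al., 2023; Li et al., 2025). We explain the given model. Known trade-offs and impossibility results for real-valued attributions (Tan and Tian, 2023; Fokkema et al., 2023; Bilodeau et al., 2024) do not determine the size of a stable explanation.

**Sufficient explanations.** Our notion of faithfulness is known as a sufficient reason or certificate (Shih et al., 2018; Ignatiev et al., 2019). Its approximate form is an anchor (Ribeiro et al., 2018). Blanc et al. (2021) find approximate certificates for most uniform inputs, of size polynomial in the average certificate complexity. Blanc et al. (2022) and Gupta and Manoj (2022) give efficient algorithms for monotone models and query lower bounds for exact certificates. For general models, Blanc et al. (2023) obtain size $O(k^5)$ with an NP oracle. Theorem 1 reduces this to $k^2$. Its size bound is an algorithmic form of an argument of Nisan (1991), and its shrinking step is delta debugging (Zeller and Hildebrandt, 2002).

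**Query complexity.** Our stability parameter is a version of fractional block sensitivity (Aaronson, 2008; Tal, 2013). It is also related to the average sensitivity of algorithms (Varma and Yoshida, 2021). A Boolean function with certificates of size $k$ has a decision tree of depth $k^2$ (Blum and Impagliazzo, 1987; Tardos, 1989), whose paths are stable explanations. The mere existence of a stable explainer of size $k^2$ is thus classical. We show that this size is nearly optimal even when far more instability is allowed.

Quadratic separations between certificate size and other measures (Gilmer et al., 2016; Ben-David and Kothari, 2026) exhibit inputs with no small certificate. In our construction every input has one, and the obstruction lies in choosing it. We follow Gilmer et al. in combining many copies of an unbalanced gadget. The idea that canonical solutions of a total search problem must be sensitive appears in Goldwasser et al. (2021).

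## 3 THEORETICAL ANALYSIS OF STABLE GNN EXPLANATIONS

We first give explainers with guarantees, then the lower bound, and finally the extension to fairness. Complete proofs are in Appendix B. We write $\log$ for the logarithm to base 2.

**Notation: Graphs and GNNs.** We explain the prediction at a node $u$. The input is a vector $x\in\Sigma_1\times\dots\times\Sigma_n$ of $n\ge2$ *attributes*. Each attribute is a node feature or the endpoint of a rewirable edge at $u$. The rest of the graph is fixed. The alphabets $\Sigma_i$ are finite, and no upper bound depends on their sizes. The predicted label is $f(x)$.

**Notation: Explanations.** A *mask* is a set $S\subseteq[n]$, shown to the user with the values $x_S$. A *completion* of $x_S$ is an input $z$ with $z_S=x_S$. An *explainer* maps $x$ and a random seed to a mask $E(x)$. It may depend on $f$ in any way.

### 3.1 Guarantees on Faithfulness and Stability

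**Definition 1 (Faithfulness).** *A mask $S$ is faithful at $x$ if every completion of $x_S$ has label $f(x)$. Its precision is the probability that a uniformly random completion has label $f(x)$.*

Let $C(x)$ be the least size of a faithful mask at $x$, and let $C(f)=\max_x C(x)$. An explainer is faithful if its masks always are.

Agarwal et al. test a mask by replacing the other attributes with default values. If the defaults belong to the alphabets, the result is one particular completion, so faithful masks pass the test. Our lower bound also covers their test.

**Definition 2 (Stability).** *A random input $x'$ is a $p$-perturbation of $x$ if $\Pr[x'_i\ne x_i]\le p$ for every $i$. An explainer is $s$-stable if*
$$\Pr[E(x')\ne E(x)]\le sp$$
*for every $x$, every $p$, and every $p$-perturbation $x'$ independent of the seed. Both runs use the same seed. A model is $s$-stable if the same holds with $f$ in place of $E$.*

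This includes rewiring each edge, or adding noise to each feature, with probability $p$. The changes may be correlated. Every model is $C(f)$-stable, because its label can change only if the perturbation touches a smallest faithful mask.

Our first explainer uses a *tester*. Given $S$, $x_S$ and $f(x)$, a tester either accepts or returns a completion with a different label. An *exact* tester, such as a complete network verifier, accepts only faithful masks. A *sampling* tester tries fresh random completions.

**Theorem 1 (Stable models have stable explainers).** *Let $f$ be $\kappa$-stable, for an integer $\kappa\ge1$. Algorithm A returns a mask of size at most $\kappa\cdot\min\{\kappa,C(x)\}$ and is $O(\kappa^4\log n)$-stable. It uses at most $\kappa+1$ tests and $O(\kappa^3\log n)$ other evaluations of $f$.*

*With an exact tester it is faithful. With $\lceil\delta^{-1}\ln((\kappa+1)/\gamma)\rceil$ samples per test, its mask has precision at least $1-\delta$ with probability at least $1-\gamma$.*

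*Proof Sketch.* Each counterexample is shrunk to at most $\kappa$ attributes, which are added to the mask. Outside the mask, the algorithm sees $x$ only through a few predictions, and each of them is stable. See Appendix B.1.

One may take $\kappa=k$ whenever $C(f)\le k$. Allowing more instability gives smaller masks.

**Theorem 2 (Trading stability for size).** *Let $C(f)\le k$, and let $k,j\ge1$ and $t\ge2$ be integers with $t^j>(e(j+1))^k$. Algorithm B is deterministic, faithful and $2k^3t$-stable. Its mask has size at most $j\cdot\min\{k,2C(x)\}$.*

*Proof Sketch.* After reading at most $2k^3t$ attributes, we find a small faithful mask, or $kt$ candidate explanations whose unread parts are disjoint. In the second case, the read parts of at most $j$ candidates already form a faithful mask. See Appendix B.2.

### 3.2 Limits on Stability

A *random rewiring* picks one of the $n$ rewirable edges uniformly and resamples its endpoint uniformly from its alphabet. It is a $1/n$-perturbation.

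**Theorem 3 (Small faithful explanations are unstable).** *Let $k,N$ be positive integers and put $r=\lceil2\log N\rceil+3$. Suppose $N\ge k^2$ and $k\ge3r$. There is a four-layer ReLU GNN $f$ of width five, on a graph with $N^{O(1)}$ nodes and $n\in(N,2N]$ rewirable edges, such that $C(f)\le k$ and the following holds.*

*Let $E$ be any explainer that, on each input, returns with probability at least $0.9$ a mask satisfying*
$$|S|\le\frac{k^2}{2304\,r}\qquad\text{and}\qquad\text{precision}\ge\frac1k. \tag{1}$$
*For $x$ drawn from a fixed distribution and $x'$ a random rewiring of $x$,*
$$\Pr\Big[f(x')=f(x)\ \text{ and }\ |E(x)\,\triangle\,E(x')|\ge\frac{k}{48}\Big]\ge\frac14. \tag{2}$$
*The precision condition may be replaced by the condition that deleting the rewirable edges outside $S$ preserves the prediction.*

*Proof Sketch.* The input contains $N+1$ edges into $N$ nodes, so two of them must collide. The model uses a collision to name a small faithful mask. Any much-smaller-than-quadratic mask with nontrivial precision must contain half of the named one. One rewiring usually creates a second collision, and the explainer cannot tell which of the two came first. See Appendix B.3.

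Let $m(k,s)$ be the least $m$ such that every model with $C(f)\le k$ has a faithful $s$-stable explainer whose masks have size at most $m$. Theorems 2 and 3 give our main result.

**Theorem 4 (The price of stability).** *There are absolute constants $c_1,c_2>0$ such that, for all integers $k\ge2$ and all $s$ with $k^4\le s\le2^k$,*
$$c_1\,\frac{k^2}{\log s}\ \le\ m(k,s)\ \le\ c_2\,\frac{k^2}{\log s}\,\log\frac{2k}{\log s}.$$

*Proof Sketch.* Take $N\approx4s$ in Theorem 3 and $t\approx s/(2k^3)$ in Theorem 2. See Appendix B.4.

For fixed $0<\varepsilon<1$, size $k^{2-\varepsilon}$ therefore requires $s=2^{\Omega(k^\varepsilon)}$, and $s=2^{O(k^\varepsilon\log k)}$ suffices.

### 3.3 Guarantees on Fairness Preservation

Let the input be $(x_0,x)$, where $x_0\in\{0,1\}$ is a sensitive attribute. We adapt the two notions of Agarwal et al.

**Definition 3 (Fairness preservation).** *An explainer preserves counterfactual fairness if the explanations shown at $(0,x)$ and $(1,x)$, including their values, coincide exactly when the predictions do.*

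*For a random input, the statistical parity gap of a prediction $\hat y$ is $|\Pr[\hat y=1\mid x_0=0]-\Pr[\hat y=1\mid x_0=1]|$. The group fairness mismatch of a mask is the absolute difference between the gaps of the original and masked predictions. Masking replaces the attributes outside the mask with defaults from their alphabets.*

Put $F(x)=(f(0,x),f(1,x))$. Then $C(F)\le2C(f)$, and $F$ is $2\kappa$-stable if $f$ is $\kappa$-stable. So Theorems 1 and 2 apply to $F$ with doubled parameters.

**Theorem 5 (All three properties).** *A faithful $s$-stable explainer of size at most $m$ for $F$ yields a faithful $(s+m)$-stable explainer of size at most $m+1$ for $f$ that preserves counterfactual fairness.*

*Moreover, let $(x_0',x')$ be random, where $x'$ is a $p$-perturbation of $x$ conditionally on each value of $x'_0$. Applying a mask returned at $(x_0,x)$ changes the prediction at $(x_0',x')$ with probability at most $mp$. Its group fairness mismatch is at most $2mp$.*

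*Proof Sketch.* Explain both counterfactual predictions together, and show the sensitive attribute exactly when they differ. See Appendix B.5.

## 4 CONSEQUENCES FOR GNN EXPLANATION METHODS

**Existing methods.** A gradient, perturbation or surrogate method followed by selection of the top-ranked edges is an explainer in our sense. Theorem 3 applies to all such methods, with any regularizer, training procedure or ensembling. A benchmark that fixes the size budget can thus demand something impossible, even when faithful masks well within the budget always exist.

**Black-box methods.** The size in Theorem 1 is nearly optimal among methods that use few model evaluations, even if stability is not requested.

**Corollary 1.** *With the parameters of Theorem 3, consider a black-box algorithm that achieves (1) with probability at least $0.9$ on every input of every model with $C(f)\le k$. In the worst case it makes at least $n/(4k)$ evaluations.*

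**Binary features.** For deterministic explainers, the quadratic price persists under single bit flips.

**Corollary 2.** *With the parameters of Theorem 3 and $K=kr$, there is a model $\hat f$ on binary attributes with $C(\hat f)\le K$ and the following property. For every deterministic faithful explainer of size at most $K^2/(2304r^3)$, there is an input at which at least $(N/8)^{1/4}$ different single bit flips change the mask.*

Both corollaries are proved in Appendix B.6.

## 5 CONCLUSIONS

Faithfulness, stability and fairness preservation can be achieved together for every model whose predictions are stable. The cost is explanation size, which in the worst case is nearly the square of what faithfulness alone requires.

These results are asymptotic and concern the worst case. The constants are not optimized, and the hard GNN is constructed rather than trained. The upper bounds assume small faithful masks, or stable predictions, on all inputs. Two questions remain open: the logarithmic gap in Theorem 4, and whether Corollary 2 extends to randomized explainers.

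# Supplementary Materials

## A Overview of the Explanation Methods

Write $x[D\leftarrow z]$ for the input that equals $z$ on $D$ and $x$ elsewhere. All choices below follow fixed orders that do not depend on $x$. A tester's answer depends on $x$ only through $S$, $x_S$ and $f(x)$.

**Algorithm A.** Start with $S=\emptyset$ and repeat:

1. Test $S$. If the tester accepts, return $S$. Otherwise obtain a counterexample $z$ and set $D=[n]\setminus S$.
2. While $|D|>\kappa$, split $D$ into $\kappa+1$ parts whose sizes differ by at most one. Remove from $D$ the first part $P$ with $f(x[D\setminus P\leftarrow z])\ne f(x)$.
3. Add $D$ to $S$.

**Algorithm B.** A *rule* is an assignment of values to a set $T$ of attributes, called its support, all of whose completions have the same label. Start with $Q=\emptyset$. In round $\rho=0,1,2,\dots$, the *candidates* are the rules with $|T|\le\min\{\rho,k\}$ that agree with $x$ on $T\cap Q$.

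1. If a candidate has $T\subseteq Q$, return $T$.
2. Otherwise greedily select candidates whose sets $T\setminus Q$ are pairwise disjoint. Stop when $M=kt$ are selected or no more can be added.
3. If fewer than $M$ were selected, add their supports to $Q$ and start the next round.
4. Otherwise return a smallest set $S\subseteq Q$ such that all completions of $x_S$ have the same label.

We make no claim about the running time of Algorithm B.

## B Proofs for Sections 3 and 4

### B.1 Analyzing Algorithm A

**Lemma 1.** *Let $f$ be $\kappa$-stable. If $b$ inputs differ from $v$ on pairwise disjoint sets, and none has label $f(v)$, then $b\le\kappa$.*

*Proof.* A uniform choice among them is a $1/b$-perturbation that always changes the label. Hence $1\le\kappa/b$. ∎

**Proof of Theorem 1.**

*Shrinking.* Step 2 maintains $f(x[D\leftarrow z])\ne f(x)$. This holds initially, since then $x[D\leftarrow z]=z$. The $\kappa+1$ inputs $x[D\setminus P\leftarrow z]$ differ from $v=x[D\leftarrow z]$ on disjoint sets. By Lemma 1, one of them has label $f(v)\ne f(x)$, so a part can be removed. Each part has size at least $\lfloor|D|/(\kappa+1)\rfloor\ge|D|/(2\kappa+2)$. Step 2 therefore ends after $O(\kappa\log n)$ removals and $O(\kappa^2\log n)$ evaluations.

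*Size.* The sets added in Step 3 are disjoint and have size at most $\kappa$. For each of them, some change of $x$ inside that set alters the label. By Lemma 1 there are at most $\kappa$ such sets. Each meets every faithful mask at $x$, so there are also at most $C(x)$. This gives the bounds on size, tests and evaluations.

*Faithfulness.* The exact case is immediate. A sampling test accepts a mask of precision below $1-\delta$ with conditional probability at most $\gamma/(\kappa+1)$. A union bound over the tests finishes this case.

*Stability.* Fix the seed. The run on $x$ determines the final mask $S$ and the $O(\kappa^3\log n)$ pairs $(D,z)$ for which Step 2 evaluates $f(x[D\leftarrow z])$. By induction on the steps, the run on $x'$ is identical provided that
$$f(x')=f(x),\qquad x'_S=x_S,\qquad f(x'[D\leftarrow z])=f(x[D\leftarrow z])\ \text{ for all these pairs}.$$
If $x'$ is a $p$-perturbation of $x$, then $x'[D\leftarrow z]$ is a $p$-perturbation of $x[D\leftarrow z]$. So each equality of labels fails with probability at most $\kappa p$, and $x'_S=x_S$ fails with probability at most $\kappa^2p$. The total is $O(\kappa^4\log n)\,p$. ∎

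For the comparison in Section 2, an NP oracle implements an exact tester for a circuit $f$. If $C(f)$ is unknown, try $\kappa=1,2,\dots$ until Step 2 never gets stuck. The mask then has size at most $C(f)\,C(x)$.

### B.2 Analyzing Algorithm B

The selection in Algorithm B is the sunflower argument of Erdős and Rado (1960). The next lemma adapts the permutation proof (Katona, 1974) of the set-pair inequality of Bollobás (1965).

**Lemma 2.** *Let $k,j,t$ be as in Theorem 2 and let $M=kt$. Let $A_1,\dots,A_M$ be subsets of size at most $k$ of a finite set. Let $\mathcal B$ be a family of subsets of size at most $k$, each disjoint from $A_l$ for at most $k$ indices $l$. Then some union of at most $j$ of the $A_l$ meets every member of $\mathcal B$.*

*Proof.* If $j>k$, any $k+1$ of the sets will do. Let $j\le k$ and suppose the claim fails. Then for each $j$-element set $I\subseteq[M]$, some $B_I\in\mathcal B$ is disjoint from $R_I=\bigcup_{l\in I}A_l$. Each $B_I$ is nonempty, since $M>k$.

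Order the ground set uniformly at random. Call $I$ *early* if all of $R_I$ precedes all of $B_I$. This has probability
$$\binom{|R_I|+|B_I|}{|B_I|}^{-1}\ge\binom{jk+k}{k}^{-1}\ge(e(j+1))^{-k}.$$
Fix an order with at least one early set. Choose an early $I^*$ for which the first element of $B_{I^*}$ is latest. For every early $I$, the set $R_I$ precedes that element, so it is disjoint from $B_{I^*}$. Thus at most $\binom kj$ sets are early in any order. Taking expectations gives
$$t^j\le\binom Mj\Big/\binom kj\le(e(j+1))^k,$$
a contradiction. ∎

**Proof of Theorem 2.**

*Termination and stability.* Let $T^*$ be a faithful mask at $x$ of size $c=C(x)$. The rule $x_{T^*}$ is a candidate in every round $\rho\ge c$. If such a round ends in Step 3, then $T^*\setminus Q$ is nonempty, and by maximality it meets a selected support. So a new element of $T^*$ enters $Q$. The algorithm therefore reaches a return step in some round $\rho\le2c$.

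The set $Q$ grows at most $2k$ times, by at most $Mk$ elements each time. Thus $|Q|\le2k^3t$ at the end. Every input that agrees with $x$ on the final $Q$ produces the same run, which proves $2k^3t$-stability.

*Faithfulness and size.* A mask returned in Step 1 is faithful and has size at most $\min\{k,2c\}$. For Step 4, it suffices to exhibit a faithful mask inside $Q$ of size at most $j\min\{k,2c\}$.

Let $T_1,\dots,T_M$ be the selected supports. The selected rules agree with $x$ inside $Q$ and have disjoint supports outside $Q$. Any two of them therefore have a common completion, so all force the same label. The set $T^*$ meets at most $k<M$ of the sets $T_l\setminus Q$. Hence $x_{T^*}$ has a common completion with some selected rule, and the forced label is $f(x)$.

Put $A_l=T_l\cap Q$. For each $z$ with $f(z)\ne f(x)$, choose a faithful mask $W_z$ at $z$ of size at most $k$, and put
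$$B_z=\{i\in W_z\cap Q: z_i\ne x_i\}.$$
The rule $z_{W_z}$ must contradict every selected rule on some attribute. At most $k$ selected rules can be contradicted outside $Q$. Every other one is contradicted at an element of $A_l\cap B_z$.

By Lemma 2, a union $S$ of at most $j$ sets $A_l$ meets every $B_z$. So no $z$ with $f(z)\ne f(x)$ is a completion of $x_S$. This $S$ is faithful, and $|S|\le j\min\{k,2c\}$. ∎

### B.3 Proof of the Lower Bound

We prove Theorem 3. Its hypotheses give $k\ge9$, hence $N\ge81$ and $r\ge16$, and hence $k\ge48$ and $N>100$. Put
$$w=\Big\lfloor\frac{k}{3r}\Big\rfloor,\qquad h=rw,\qquad\Gamma=[r]\times\mathbb Z_w.$$
Then $|\Gamma|=h$ and
$$\frac k6\le h\le\frac k3,\qquad \frac{k^2}{36r}\le wh\le\frac N{144}. \tag{3}$$
Let $\mathcal P$ be the set of unordered pairs from $[N+1]$. Its size $L$ satisfies $N^2/2\le L\le N^2\le2^r/8$.

A *transversal* $A\subseteq\Gamma$ has one cell in each of the $r$ rows. Its translates $A+c$, for $c\in\mathbb Z_w$, are obtained by shifting the second coordinate. They partition $\Gamma$.

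**Lemma 3.** *There are transversals $A_\pi$, indexed by $\pi\in\mathcal P$, such that:*

*(a) every $Z\subseteq\Gamma$ with $|Z|\le h/2$ contains $A_\pi$ for fewer than $h$ pairs $\pi$;*

*(b) every $R\subseteq\Gamma$ with $|R|\le h/16$ satisfies $|A_\pi\cap R|\ge r/2$ for fewer than $h$ pairs $\pi$.*

*Proof.* Choose the transversals independently and uniformly. Let $p_1,\dots,p_r$ be the row densities of the set in question. By the inequality of arithmetic and geometric means,
$$\Pr[A_\pi\subseteq Z]=\prod_i p_i\le2^{-r},\qquad \mathbb E\,16^{|A_\pi\cap R|}=\prod_i(1+15p_i)\le2^r.$$
Markov's inequality gives $\Pr[|A_\pi\cap R|\ge r/2]\le2^r/4^r=2^{-r}$. A fixed set therefore violates its condition with probability at most $(L2^{-r})^h\le8^{-h}$. There are at most $2\cdot2^h$ conditions, and $2\cdot2^h\cdot 8^{-h}<1$. ∎

**The model.** The attributes are $N+1$ *pointers* $y_\alpha\in[N]$ and the cells of $w$ *grids*. Each grid is a copy of $\Gamma$, and each cell takes a value in $\{0\}\cup\mathcal P$. Thus $n=N+1+wh\le1.02N$.

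A grid *fires* if at least one of the following holds:

- **(I)** For some $\pi=\{\alpha,\beta\}\in\mathcal P$, we have $y_\alpha=y_\beta$ and the grid is zero on $A_\pi$.
- **(II)** Some cell of the grid has a value $\pi\in\mathcal P$, and the grid has at least $r/2$ zeros on some translate of $A_\pi$.

Set $f=1$ if all grids fire, and $f=0$ otherwise.

**Lemma 4.** $C(f)\le k$.

*Proof.* The firing of a grid is witnessed by at most $r+2$ attributes. An input with label 1 thus has a faithful mask of size at most $w(r+2)\le3h\le k$.

Now suppose some grid does not fire, and let $Z$ be its set of zeros. Two pointers are equal by the pigeonhole principle. Since (I) fails, $Z\ne\Gamma$, so some cell has a value $\pi\in\mathcal P$. Since (II) fails and the translates of $A_\pi$ partition $\Gamma$, we get $|Z|<h/2$.

By Lemma 3(a), fewer than $h$ pairs $\pi'$ have $A_{\pi'}\subseteq Z$. Take the mask consisting of this grid and the pointers in those pairs. It has fewer than $3h\le k$ attributes. In every completion, both (I) and (II) still fail for this grid. ∎

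**Realization as a GNN.** Create the following nodes besides $u$.

- There is a *value node* $(i,\sigma)$ for every attribute $i$ and every $\sigma\in\Sigma_i$. The $i$-th rewirable edge joins $u$ to $(i,x_i)$.
- There is a *grid node* for each grid, joined to $u$ by a fixed edge.
- There is a *motif node* for each witness that a grid fires. A witness for (I) lists two equal pointers and $r$ zeros. A witness for (II) lists one nonzero cell and $\lceil r/2\rceil$ zeros. The motif node is joined to the value nodes it lists and to its grid node.

Since $2^r\le16N^2$, the node set $V$ has size $N^{O(1)}$. Let $H_v^0=\mathbf 1[v=u]$ and
$$H^\ell_v=\operatorname{ReLU}\Big(b_v^\ell+\theta_\ell\sum_{v'\sim v}H^{\ell-1}_{v'}\Big),\qquad(\theta_1,\theta_2,\theta_3,\theta_4)=(1,1,-1,-1).$$
Take $b^1_v=0$ at value nodes, $b_v^2=1-d$ at a motif node listing $d$ values, $b_v^3=1$ at grid nodes, and $b_u^4=1$. All other offsets are $-|V|$.

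Then $H^1$ marks the values present, $H^2$ marks the witnesses present, and $H^3$ marks the grids that do not fire. Hence $H^4_u=f(x)$. Store the four nonnegative numbers $1-b_v^\ell$ as fixed node features, and copy them from layer to layer. This gives a sum-aggregation GNN of width five whose weights are shared by all nodes.

**Hard inputs.** Call an input *hard* if all cells are zero and $y:[N+1]\to[N]$ is onto. It has exactly one colliding pair $\pi(y)$, and its label is 1. The distribution in Theorem 3 is uniform on hard inputs.

We will use (1) only on hard inputs. Suppose that deleting the rewirable edges outside $S$ preserves the label 1. Then $S$ contains a witness for every grid, so it has precision 1. The last sentence of Theorem 3 therefore follows from the rest.

Call a grid *light* for $S$ if $S$ contains at most $h/16$ of its cells.

**Lemma 5.** *Let $S$ have precision at least $1/k$ at a hard input. Then $S$ contains the copy of $A_{\pi(y)}$ in every grid that is light for $S$.*

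*Proof.* Let $R$ be the part of $S$ in a light grid, and suppose $A_{\pi(y)}\not\subseteq R$. We bound the probability that this grid fires in a uniform completion.

Call a value $\pi$ *dangerous* if some translate of $A_\pi$ has at least $r/2$ cells in $R$. Applying Lemma 3(b) to the $w$ translates of $R$ shows that fewer than $wh$ values are dangerous. So the probability that some cell of the grid outside $R$ receives zero or a dangerous value is at most
$$\frac{h\cdot wh}{L}\le\frac{k^3/27}{k^4/2}=\frac{2}{27k}.$$
If this does not happen, the zero set is exactly $R$, and (II) fails.

In that case (I) requires a collision at one of the fewer than $h$ pairs $\pi$ with $A_\pi\subseteq R$. None of these is $\pi(y)$. If both pointers of such a pair lie in $S$, they differ. Otherwise they collide with probability $1/N$. These collisions have total probability at most $h/N\le1/(3k)$.

The precision is thus at most $2/(27k)+1/(3k)<1/k$, a contradiction. ∎

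**A symmetric coupling.** Let $Y_1$ be the set of onto maps $[N+1]\to[N]$. Let $Y_2$ be the set of maps with exactly two colliding pairs. For a map in $Y_2$, the two pairs are disjoint and exactly one value is missed. Call two maps *adjacent* if they differ in one pointer.

- Each $y\in Y_1$ has $(N-1)(N-2)$ neighbors in $Y_2$. There are two for each pair disjoint from $\pi(y)$, obtained by moving one member of the pair onto the other.
- Each $y'\in Y_2$ has four neighbors in $Y_1$, obtained by moving one of its four colliding pointers to the missed value.

Draw $y'$ uniformly from $Y_2$, and name its colliding pairs $\pi_1,\pi_2$ in random order. Obtain $y^1$ by moving a random member of $\pi_2$ to the missed value. Obtain $y^2$ in the same way from $\pi_1$. Then $\pi(y^1)=\pi_1$ and $\pi(y^2)=\pi_2$.

Both $(y^1,y')$ and $(y^2,y')$ are uniform among adjacent pairs in $Y_1\times Y_2$. In particular, $y^1$ is uniform on $Y_1$. Given $y^1$, the pair $\pi_2$ is uniform among the $\binom{N-1}2$ pairs disjoint from $\pi_1$.

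**Completing the proof.** Set all cells to zero. Let $S_1,S_2,S'$ be the masks returned at $y^1,y^2,y'$ with a common, independent seed.

With probability at least $0.8$, both $S_1$ and $S_2$ satisfy (1). By (3), each then has size at most $wh/64$, so at least $w/2$ grids are light for both. By Lemma 5, $S_2$ contains $A_{\pi_2}$ in each of these grids.

Now condition only on $y^1$ and the seed, which fixes $S_1$. By Lemma 3(b), the probability that $S_1$ contains at least $r/2$ cells of $A_{\pi_2}$ in some grid light for $S_1$ is at most $wh/\binom{N-1}2<0.05$.

Consequently, with probability at least $3/4$,
$$|S_2\setminus S_1|\ge\frac w2\cdot\frac r2=\frac h4.$$
By the triangle inequality, one of $|S_1\triangle S'|$ and $|S_2\triangle S'|$ is then at least $h/8\ge k/48$. These two variables have the same distribution, so
$$\Pr\big[|S_1\triangle S'|\ge k/48\big]\ge3/8.$$

Finally, a random rewiring of any hard input moves its pointers into $Y_2$ with probability
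$$\frac{(N-1)(N-2)}{nN}\ge\frac23.$$
Conditional on this event, a uniform hard input and its rewiring are distributed as $(y^1,y')$, with all cells zero. Both have label 1. The probability in (2) is therefore at least $\frac23\cdot\frac38=\frac14$. ∎

If instead each edge is resampled independently with probability $1/n$, exactly one is resampled with probability at least $1/e$. So (2) holds for that perturbation with $1/(4e)$ in place of $1/4$.

### B.4 Proof of Theorem 4

*Lower bound.* Take $N=\lceil4s\rceil\ge k^2$, so that $r=O(\log s)$. Suppose $k\ge3r$. A random rewiring changes the output of an $s$-stable explainer with probability at most $s/n<1/4$. Theorem 3 then gives $m(k,s)>k^2/(2304r)$. If $k<3r$, the parity of $k$ bits gives $m(k,s)\ge k>k^2/(3r)$.

*Upper bound.* The hypotheses imply $k\ge16$ and $s\ge2^{16}$. Put
$$t=\lfloor s/(2k^3)\rfloor\ge s^{1/4}/4\ge s^{1/8},\qquad\lambda=k/\log t,\qquad j=\lceil8\lambda\log(2\lambda)\rceil.$$
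Then $1\le\lambda\le8k/\log s$ and $j+1\le20\lambda^2$. It follows that
$$k\log(e(j+1))\le k\big(4+2\log(2\lambda)\big)<8k\log(2\lambda)\le j\log t.$$
Theorem 2 gives a faithful $s$-stable explainer of size at most $jk=O\big(\frac{k^2}{\log s}\log\frac{2k}{\log s}\big)$. ∎

### B.5 Analyzing Fairness

**Proof of Theorem 5.** Let $E$ be the explainer for $F$. Return $E(x)$, and add the sensitive attribute exactly when $f(0,x)\ne f(1,x)$.

The values of $x$ on $E(x)$ determine $F(x)$. If its two entries are equal, they determine the label. Otherwise the mask also fixes $x_0$. So the mask is faithful and has size at most $m+1$.

The mask can change only if $E(x')\ne E(x)$ or $x'$ differs from $x$ on $E(x)$. This proves $(s+m)$-stability.

The mask does not depend on $x_0$. The displayed values at $(0,x)$ and $(1,x)$ differ exactly when $x_0$ is shown, which is exactly when the predictions differ. This proves counterfactual fairness preservation.

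Fix a returned mask, and suppose $x'$ agrees with $x$ on $E(x)$. Then $F$ equals $F(x)$ both at $x'$ and at its masked version. Masking retains $x_0'$ whenever the entries of $F(x)$ differ, so it preserves the prediction. In each group, the original and masked predictions thus disagree with probability at most $mp$. The triangle inequality bounds the mismatch by $2mp$. ∎

### B.6 Proofs of the Corollaries

**Proof of Corollary 1.** Let $f$ be the model of Theorem 3, and identify each alphabet with a cyclic group. The model $f_x(v)=f(x+v)$ has $C(f_x)\le k$. Let $E(x)$ be the output of the black-box algorithm for $f_x$ at the input $v=0$. Translation preserves precision, so $E$ satisfies the hypothesis of Theorem 3.

Suppose the algorithm makes at most $q$ evaluations, and fix its seed. Since $f$ is $k$-stable, each answer $f(x+v)$ changes under a $p$-perturbation of $x$ with probability at most $kp$. If no answer changes, neither does the output. So $E$ is $qk$-stable, and (2) gives $qk/n\ge1/4$. ∎

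**Proof of Corollary 2.** We use the theorem of Huang (2019) in the following form. Suppose that at some input, each of $b$ disjoint blocks of bits changes a Boolean function when flipped. Then at some input, at least $(b/2)^{1/4}$ different single bit flips change it.

Each alphabet of $f$ has at most $2^r$ values. Decode each attribute from $r$ bits by a surjection, and let $\hat f$ be $f$ composed with this decoding. Then $C(\hat f)\le kr$.

Let $\hat E$ be an explainer as in the statement. Fix one encoding of each value, and write $\hat x$ for the encoding of $x$. Let $E(x)$ consist of the attributes that have a bit in $\hat E(\hat x)$. This explainer is faithful for $f$ and satisfies (1).

By (2), some input $x$ has at least $n/4$ attributes each of which can be altered so as to change $E(x)$. These give at least $n/4$ disjoint blocks that change the Boolean function $\mathbf 1[\hat E(\cdot)=\hat E(\hat x)]$ at $\hat x$. By Huang's theorem, at some input at least $(n/8)^{1/4}\ge(N/8)^{1/4}$ single bit flips change this function. Each of them changes the mask. ∎
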